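\documentclass[preprint,11pt]{elsarticle}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb, amsfonts, amsmath, amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{{\bf X}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\z}{{\bf z}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{Least Squares in Binary Response Regressions with Dependent Non-Normal Predictors and Rare Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least squares is a fast way to screen predictors of a binary response. For normal predictors and a normal scale mixture link, Chang (2014) shows that the least-square coefficient of any submodel is an explicit multiple of its linear model counterpart. We extend this theorem to every link given by a distribution function, continuous or not, and to a class of dependent predictors that contains normal vectors, inhomogeneous hidden Markov chains and ferromagnetic Ising models with a field. The error is free of the dimension and is zero for normal predictors. Let $\delta$ measure the largest standardized coefficient and let $\lambda$ be the standardized proportionality constant, which is small for a rare response. The absolute error is $O(\delta)$. The relative error is $O(\delta\sqrt{\log(e/\lambda)})$ whenever this quantity is small, and this order is optimal, logarithm included. With $s$ comparable effects, proportionality therefore persists down to $\lambda=e^{-o(s)}$ and in general no further. A sharper bound for marginal slopes gives a sure screening property.
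\end{abstract}

\end{frontmatter}

\section{Introduction}
Genetic association studies relate a disease status to far more predictors than there are individuals. A usual first step is to rank the predictors by a marginal statistic and to discard most of them (Fan and Lv, 2008; Fan and Song, 2010). The least-square slope is the cheapest such statistic, but it comes from a misspecified model. Theorem 1 of Chang (2014) identifies its limit, and that of any submodel fit, when the predictors are normal and the link is a scale mixture of normals. Genotypes, however, are discrete, skewed and dependent, and the disease is often rare. Chang (2014) examines correlated binomial predictors by simulation only.

Exact proportionality goes back to Brillinger (1982) for normal predictors. Li and Duan (1989) obtain it under a linear conditional mean condition, which holds in all directions only for elliptical laws (Eaton, 1986). Hall and Li (1993) and Steinberger and Leeb (2018) show that the condition nearly holds in most directions, which does not settle the matter for a given coefficient vector.

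For a given vector, the closest results we know are the following, where $\delta$ stands for the largest standardized coefficient. For independent sub-Gaussian predictors, Ai, Lapanowski, Plan and Vershynin (2014) bound the error by $O(\delta)$ if the link has three bounded derivatives and by $O(\delta^{1/2})$ for the sign link. Goldstein and Wei (2019) give bounds in terms of Stein discrepancies, again for independent predictors. Erdogdu, Bayati and Dicker (2016) prove a coordinatewise bound for smooth links. They require each whitened predictor to have constant conditional mean and variance given the rest of the index. Matulef, O'Donnell, Rubinfeld and Servedio (2010) and Bennett {\em et al.} (2020) obtain a fractional power of $\delta$ for threshold functions of independent binary variables. These bounds do not cover a general Markov chain of genotypes. They are also absolute bounds, so they lose their content when a rare response makes the least-square coefficient itself small. For rare threshold events of independent random signs, Keller and Klein (2019) determine the length and the largest entry of that coefficient up to constant factors.

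In this work we allow dependence, an arbitrary link and an exponentially rare response at the same time, and we find the optimal order of the relative error. Section 2 states the main theorem. Section 3 treats marginal screening. Section 4 covers the correlated binomial design and gives the lower bound, and Section 5 discusses limitations. Proofs are in the appendices.

\section{Regression Model Misspecification}
\subsection{Normal Predictors}
Let $\X=(X_1,\cdots,X_p)^T$ have mean zero and a positive definite covariance matrix $\Sg=(\sigma_{ij})$ with smallest eigenvalue $\ell$. The true model is
\begin{equation}\label{eq:true}
 Y|\X\sim Ber(\pi_T),\qquad \pi_T=H_T(\gamma_0+\bg^T\X),
\end{equation}
where $\bg\neq{\bf 0}$ and $H_T$ is any cumulative distribution function ({\em c.d.f.}). The complementary log-log link and the threshold link $H_T(t)=I(t\ge0)$ are included.

The working model regresses $Y$ linearly on an intercept and a subvector $\Z_1$ of $\X$. Partition $\bg$ and $\Sg$ accordingly. By the law of large numbers, the least-square estimator $\tilde\bb_1$ converges in probability to $\bb_1^{LS}$, which we compare with the linear model counterpart $\bb_1^*$:
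\[
 \bb_1^{LS}=\Sg_{11}^{-1}\Cov(\Z_1,Y),\qquad
 \bb_1^*=\bg_1+\Sg_{11}^{-1}\Sg_{12}\bg_2 .
\]
The choice $\Z_1=\X$ is allowed, and then $\bb_1^*=\bg$.

Write $\|\uu\|_{\Sg}=(\uu^T\Sg\uu)^{1/2}$ and $\omega=\|\bg\|_{\Sg}$. Let $\phi$ and $\Phi$ be the standard normal density and {\em c.d.f.}, and let $\phi(\cdot;\mu,v)$ be the $N(\mu,v)$ density. Define
\[
 c_1=\int_{\RR}\phi(x;\gamma_0,\omega^2)\,dH_T(x),\qquad
 c_*=\frac{\Cov(\bg^T\X,Y)}{\omega^2}.
\]
If $H_T(t)=\int\Phi(t/\sigma)q_T(\sigma)d\sigma$, then $c_1=\int\phi(0;\gamma_0,\sigma^2+\omega^2)q_T(\sigma)d\sigma$. For such links and normal $\X$, Theorem 1 of Chang (2014) states that $\bb_1^{LS}=c_1\bb_1^*$.

We also need
\[
 \lambda=\omega c_1\in(0,\phi(0)],\qquad L=\sqrt{\log(e/\lambda)}\ge1 .
\]
To interpret them, let $\pi$ be the value of $P(Y=1)$ under normal predictors. Then $\lambda=\phi(\Phi^{-1}(\pi))$ for the threshold link, and the probit link multiplies this by $\omega/\sqrt{1+\omega^2}$. In both cases $L^2\sim\log(1/\pi)$ as $\pi\to0$ with $\omega$ fixed.

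\subsection{Dependent Non-Normal Predictors}
We replace normality by the following condition, in which $b>0$.

\medskip\noindent
{\bf Condition C($b$).} {\em The function $M(\z)=E\exp(\z^T\X)$ exists and has no zero on $\{\z\in\CC^p:\|\z\|_\infty<1/b\}$. On this set $K=\log M$, with $K({\bf 0})=0$, satisfies}
\[
 \|\nabla K(\z)-\Sg\z\|_\infty\le \ell\, b\,\|\z\|_\infty^2 .
\]

A normal vector satisfies C($b$) for every $b>0$, whatever its covariance, since $\nabla K(\z)=\Sg\z$. Other examples are given in Proposition \ref{pr:ex}. Put
\[
 \delta=b\,\|\bg\|_\infty/\omega .
\]
Throughout, $C$ is an absolute constant that may change from line to line, $O(x)$ is a quantity of modulus at most $Cx$, and $\epsilon_0,\epsilon_1,\epsilon_2$ are positive absolute constants. In particular, none of them depends on the dimension, the link, the intercept or the submodel.

\begin{thm}\label{th:main}
Assume the true model (\ref{eq:true}) and Condition C($b$). Then for every subvector $\Z_1$,
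\begin{equation}\label{eq:abs}
 \big\|\bb_1^{LS}-c_1\bb_1^*\big\|_{\Sg_{11}}\le C\delta .
\end{equation}
If moreover $\delta L\le\epsilon_0$, then $c_*>0$ and
\begin{equation}\label{eq:rel}
 \big\|\bb_1^{LS}/c_*-\bb_1^*\big\|_{\Sg_{11}}\le C\,\delta L\,\|\bg\|_{\Sg},
 \qquad |\log(c_*/c_1)|\le C\delta L^3 .
\end{equation}
\end{thm}

For normal predictors, letting $b\to0$ in (\ref{eq:abs}) returns the theorem of Chang (2014). For independent sub-Gaussian predictors and the sign link, (\ref{eq:abs}) improves the order $\delta^{1/2}$ of Ai {\em et al.} (2014) to $\delta$.

To see what (\ref{eq:rel}) adds, suppose that $b$ and $\omega$ are of order one and that there are $s$ effects of order $s^{-1/2}$. An absolute bound such as (\ref{eq:abs}) is informative only if $\lambda\gg s^{-1/2}$. By (\ref{eq:rel}), proportionality holds asymptotically as soon as $\log(1/\lambda)=o(s)$. The normal theory constant $c_1$ is also asymptotically correct if $\log(1/\lambda)=o(s^{1/3})$.

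The theorem rests on two lemmas. The first converts the coordinatewise Condition C($b$) into a bound in all directions. Its proof borrows from Alimohammadi {\em et al.} (2021) and Chen, Liu and Vigoda (2021) the idea of using a zero-free region to bound row sums of second derivatives.

\begin{lm}\label{lm:hess}
Under C($b$), for $\|\z\|_\infty<1/(2b)$ and $\uu,\vv\in\RR^p$,
\[
 |\uu^T\{\nabla^2K(\z)-\Sg\}\vv|\le4b\,\|\z\|_\infty\|\uu\|_{\Sg}\|\vv\|_{\Sg}.
\]
\end{lm}

The second is a version of Stein's identity for threshold functions, with a relative error. The linear form $U$ in it is arbitrary and may be far from normal.

\begin{lm}\label{lm:key}
Assume C($b$) and $\delta\le\epsilon_1$. Let $W=\bg^T\X/\omega$ and let $U=\uu^T\X$ have variance one.
\begin{enumerate}
\item[(a)] If $\delta(1+|t|)\le\epsilon_1$, there is $A(t)>0$, not depending on $U$, such that
\[
 \big|E\{UI(W\ge t)\}-A(t)\Cov(U,W)\big|\le C\delta(1+|t|)A(t),\qquad
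 \Big|\log\frac{A(t)}{\phi(t)}\Big|\le C\delta|t|^3 .
\]
\item[(b)] $E\{(1+U^2)I(x<W\le x+\delta)\}\le C\delta$ for all $x$.
\item[(c)] $P(W\ge t)$ and $P(W\le-t)$ are at most $e^{-t^2/4}$ for $0\le t\le\epsilon_1/\delta$.
\end{enumerate}
\end{lm}

Its proof uses the exponential tilting of Cram\'er (1938) and Esseen's smoothing inequality. For a single random variable, normal approximation from an analytic cumulant generating function is classical (Saulis and Statulevi\v cius, 1991; see Michelen and Sahasrabudhe, 2019, for zero-free regions). Here we apply these tools to the law of $W$ weighted by squares of affine functions of $U$.

The next proposition supplies predictors for which $b$ has no explicit dependence on $p$. Its first part perturbs transition kernels in the manner of Nagaev (1957); see Dolgopyat and Hafouta (2023) for inhomogeneous chains.

\begin{prop}\label{pr:ex}
\begin{enumerate}
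\item[(a)] Let $S_1,\cdots,S_p$ be a Markov chain on arbitrary state spaces whose kernels satisfy $|P_j(x,\mathcal A)-P_j(x',\mathcal A)|\le1-\kappa$ for all $j,x,x',\mathcal A$, where $0<\kappa\le1$. Given the chain, let the $X_j$ be independent, with the law of $X_j$ depending only on $S_j$ and $E(e^{|X_j|/B}|S_j=x)\le3$ for all $x$. Then C($b$) holds with $b=CB^3/(\ell\kappa^4)$.
\item[(b)] Let $\X={\bf G}-E{\bf G}$ with ${\bf G}\in\{0,\cdots,N\}^p$. If $M(\z)\ne0$ for $\|\z\|_\infty<r$, where $r\le1$, then C($b$) holds with $b=40N/(\ell r^3)$.
\end{enumerate}
\end{prop}

The case $\kappa=1$ of (a) gives independent sub-exponential predictors. Part (b) applies to the Ising law on $\{0,1\}^p$ proportional to
\[
 \exp\Big\{\sum_{i<j}J_{ij}(2g_i-1)(2g_j-1)-\sum_jh_jg_j\Big\},\qquad J_{ij}\ge0,\quad h_j\ge r,
\]
on any graph. Indeed, the theorem of Lee and Yang (1952) says that the sum of these weights is nonzero for all complex $h_j$ with positive real parts.

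\section{Variable Screenings}
Standardize the predictors so that $\sigma_{jj}=1$. The least-square screening (LeSS) of Chang (2014) keeps the $d$ predictors with the largest absolute marginal slopes $|\tilde\beta_j|$. The limit of $\tilde\beta_j$ is $\beta_j^{LS}=\Cov(X_j,Y)$. Its linear model counterpart is $\gamma_j+e_j$, where $e_j=\sum_{i\ne j}\sigma_{ij}\gamma_i$ is the contamination from other active predictors. A single slope is typically of order $\delta$, so ranking calls for a finer bound than (\ref{eq:abs}).

\begin{thm}\label{th:marg}
Assume (\ref{eq:true}), C($b$), $\sigma_{jj}=1$ for all $j$, and $\delta\le\epsilon_1$. If $H_T$ has a density $h_T$ with finite total variation $\|h_T\|_V$, then for every $j$,
\[
 \big|\beta_j^{LS}-c_1(\gamma_j+e_j)\big|\le
 C\delta\,\frac{|\gamma_j+e_j|+\|\bg\|_\infty}{\omega}+C\delta^2\omega\|h_T\|_V .
\]
\end{thm}

Every bounded unimodal density qualifies, so the probit, logit and complementary log-log links are covered.

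\begin{cor}\label{co:sure}
In the setting of Theorem \ref{th:marg}, suppose that $p\ge2$, that $|X_j|$, $b$, $\omega$, $1/\omega$, $1/c_1$ and $\|h_T\|_V$ are at most $B$, and that $\|\bg\|_\infty\le B/\sqrt s$. There is a constant $C_B$, depending only on $B$, with the following property. If $s\ge C_B$, the sample size satisfies $n\ge C_B\log p$, and
\[
 m_0:=\min_{j:\gamma_j\ne0}|\gamma_j+e_j|\ge C_B\Big(\frac1s+\sqrt{\frac{\log p}{n}}\Big),
\]
then with probability at least $1-1/p$, LeSS keeps all active predictors whenever $d\ge4\|\Sg\bg\|_2^2/m_0^2$.
\end{cor}

\section{Examples}
\subsection{Correlated Binomial Predictors}
Appendix B of Chang (2014) generates a Markov chain $G_j\sim Bin(2,q_j)$ with $q_j\in(0.1,0.5)$. Fix any realization of its random parameters. Given $G_j=x$, the variable $G_{j+1}$ is a sum of two independent Bernoulli variables. Of these, $x$ have one success probability and $2-x$ have another, and the two probabilities differ by at most $1/2$. Coupling the summands shows that Proposition \ref{pr:ex}(a) applies to $X_j=G_j-EG_j$ with $\kappa=1/4$ and $B=2$.

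It remains to bound $\ell$. Since $E(G_{j+1}|G_j)$ is linear, the standardized variables satisfy
\[
 U_{j+1}=\rho_jU_j+(1-\rho_j^2)^{1/2}\varepsilon_{j+1},\qquad
 0\le\rho_j\le\tfrac12\sqrt{0.25/0.09}=\tfrac56,
\]
where $\varepsilon_1=U_1,\varepsilon_2,\cdots,\varepsilon_p$ are orthonormal. The bidiagonal matrix taking $(U_j)$ to $(\varepsilon_j)$ has norm at most $(1+5/6)/\sqrt{1-25/36}=\sqrt{11}$. Hence the eigenvalues of the correlation matrix are at least $1/11$, and $\ell\ge0.18/11$. Therefore C($b$) holds for this design, standardized or not, with an absolute constant $b$ for all $p$.

\subsection{Optimality of the Rates}
The bounds cannot be improved in order, even for the probit link and independent predictors.

\begin{thm}\label{th:low}
Let $p=2s$ with $s\ge9$. Let $X_1+1,\cdots,X_s+1$ be standard exponential and $X_{s+1},\cdots,X_{2s}$ standard normal, all independent. Take $H_T=\Phi$, $\bg=s^{-1/2}(1,\cdots,1)^T$ and $\gamma_0=-t$, where $2\le t\le\sqrt s$. Then the coefficient $\bb^{LS}$ of the full working model satisfies
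\[
 \inf_{c\in\RR}\|c\bb^{LS}-\bg\|_2\ge\frac{t}{10\sqrt s}.
\]
For $t=2$, moreover, $\beta_1^{LS}-\beta_{2s}^{LS}\ge1/(Cs)$.
\end{thm}

Here $\Sg$ is the identity, $\omega=\sqrt2$, and $b$ is an absolute constant by Proposition \ref{pr:ex}(a). Thus $\delta$ is of order $s^{-1/2}$. Also $\lambda=(3\pi)^{-1/2}e^{-t^2/6}$, so $L$ is of order $t$. The rate $\delta L$ in (\ref{eq:rel}) is therefore attained for $L$ of every order between $1$ and $1/\delta$. At $t=\sqrt s$, where $\log(1/\lambda)$ is of order $s$, every multiple of $\bb^{LS}$ stays at distance at least $1/10$ from $\bg$.

By symmetry, the last assertion applies to all $s$ pairs formed by one exponential and one normal predictor. It shows that the order $\delta$ in (\ref{eq:abs}) and the order $1/s$ given by Theorem \ref{th:marg} are also attained.

\section{Concluding Remarks}
Under Condition C($b$), the departure of least squares from its normal theory direction is governed by $\delta L$. The link and the intercept enter only through $L$, and the dependence among predictors enters only through $b$.

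Three limitations remain. First, the condition requires exponential moments, and $b$ deteriorates when non-normal predictors are nearly collinear. Second, the bounds say little when a few non-normal predictors dominate the index, as in the four-predictor simulation of Chang (2014). Some restriction of this kind is necessary: with random signs as predictors and the threshold link, the vectors $(1,1/2)$ and $(1,-1/2)$ produce identical data (Ai {\em et al.}, 2014). Third, our results concern least squares, and we make no claim about maximum likelihood screening.

\section*{Appendix A}
\begin{proof}[Proof of Theorem \ref{th:main}]
Let $W=\bg^T\X/\omega$. For any real $c$ we have $\bb_1^{LS}-c\bb_1^*=\Sg_{11}^{-1}\Cov(\Z_1,Y-c\omega W)$. Therefore
\begin{equation}\label{eq:dual}
 \|\bb_1^{LS}-c\bb_1^*\|_{\Sg_{11}}=\sup_U|E(UY)-c\omega\Cov(U,W)|,
\end{equation}
where $U$ runs over the linear forms in $\Z_1$ with variance one. We bound the expression on the right for every linear form $U$ in $\X$ with variance one.

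Write $\rho_0=\Cov(U,W)\in[-1,1]$ and $\Psi(t)=E\{UI(W\ge t)\}$. Let $\nu$ be the probability law with {\em c.d.f.} $t\mapsto H_T(\gamma_0+\omega t)$. Then $E(Y|\X)=\int I(W\ge t)d\nu(t)$, so
\begin{equation}\label{eq:mix}
 E(UY)=\int\Psi\,d\nu,\qquad \lambda=\int\phi\,d\nu .
\end{equation}

{\em The absolute bound.} Choose $\epsilon_2\le\epsilon_1/2$ so small that the bound $C\delta|t|^3$ of Lemma \ref{lm:key}(a) is at most $t^2/4$ for $|t|\le t_1:=\epsilon_2/\delta$. If $\delta>\epsilon_2$, then (\ref{eq:abs}) follows from $|E(UY)-\lambda\rho_0|\le2$. So let $\delta\le\epsilon_2$.

For $|t|\le t_1$, Lemma \ref{lm:key}(a) gives $A(t)\le e^{-t^2/4}$ and $|A(t)-\phi(t)|\le C\delta|t|^3e^{-t^2/4}$. Hence $|\Psi(t)-\rho_0\phi(t)|\le C\delta(1+|t|^3)e^{-t^2/4}$. For $|t|>t_1$, the Cauchy--Schwarz inequality and Lemma \ref{lm:key}(c) give $|\Psi(t)|\le e^{-t_1^2/8}$; for negative $t$ we use $\Psi(t)=-E\{UI(W<t)\}$. The same bound holds for $\phi(t)$. Since $e^{-t_1^2/16}\le C\delta$, we obtain
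\begin{equation}\label{eq:allt}
 |\Psi(t)-\rho_0\phi(t)|\le C\delta\exp\{-\min(t^2,t_1^2)/16\}\qquad\mbox{for all }t .
\end{equation}
Integrating against $\nu$ and using (\ref{eq:dual}) and (\ref{eq:mix}) proves (\ref{eq:abs}).

{\em The relative bound.} Take $\epsilon_0\le\epsilon_2/6$, so that $\delta\le\epsilon_2$ and $t_0:=6L\le t_1$. Define
\[
 \Lambda=\int_{|t|\le t_0}A\,d\nu+\int_{|t|>t_0}\phi\,d\nu ,
\]
which does not depend on $U$. By Lemma \ref{lm:key}(a),
\begin{equation}\label{eq:Lam}
 |\log(\Lambda/\lambda)|\le C\delta L^3 .
\end{equation}
For small $\epsilon_0$ the right side is at most $L^2$. Since $\lambda=e^{1-L^2}$, this gives $\Lambda\ge e^{-2L^2}$. Now use Lemma \ref{lm:key}(a) for $|t|\le t_0$ and (\ref{eq:allt}) for $|t|>t_0$:
\begin{equation}\label{eq:UY}
 |E(UY)-\Lambda\rho_0|\le C\delta L\Lambda+C\delta e^{-9L^2/4}\le C\delta L\Lambda .
\end{equation}
The choice $U=W$ yields $|\omega c_*-\Lambda|\le C\delta L\Lambda\le\Lambda/2$, after decreasing $\epsilon_0$ once more. Thus $c_*>0$ and $|\log(\omega c_*/\Lambda)|\le C\delta L$. With (\ref{eq:Lam}), this proves the second part of (\ref{eq:rel}). It also turns (\ref{eq:UY}) into $|E(UY)-\omega c_*\rho_0|\le C\delta L\,\omega c_*$. The first part follows from (\ref{eq:dual}) with $c=c_*$.
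\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:hess}]
Let $R(\z)=K(\z)-\z^T\Sg\z/2$ and $r=\|\z\|_\infty$; the case $r=0$ is trivial. Take ${\bf w}\in\CC^p$ with $\|{\bf w}\|_\infty\le1$. The function $\zeta\mapsto\partial_jR(\z+\zeta{\bf w})$ is analytic near the disc $|\zeta|\le r$ and is bounded by $4\ell br^2$ on it. Cauchy's estimate gives $|\sum_k\partial_j\partial_kR(\z)w_k|\le4\ell br$.

Maximizing over ${\bf w}$, every absolute row sum of $\nabla^2R(\z)$ is at most $4\ell br$. By symmetry, so is every absolute column sum. The spectral norm is then at most $4\ell br$ by Schur's test. Finally, $\ell\|\uu\|_2\|\vv\|_2\le\|\uu\|_{\Sg}\|\vv\|_{\Sg}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:key}]
We take $\epsilon_1=1/32$. Put $\bt=\bg/\omega$, $\rho_0=\Cov(U,W)$ and
\[
 k(\zeta)=K(\zeta\bt),\qquad m(\zeta)=\uu^T\nabla K(\zeta\bt),\qquad Q(\zeta)=\uu^T\nabla^2K(\zeta\bt)\uu .
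\]
Then $k(0)=k'(0)=m(0)=0$, and differentiating $M$ gives
\begin{equation}\label{eq:mgf}
 Ee^{\zeta W}=e^{k(\zeta)},\quad E(Ue^{\zeta W})=m(\zeta)e^{k(\zeta)},\quad
 E(U^2e^{\zeta W})=\{Q(\zeta)+m(\zeta)^2\}e^{k(\zeta)} .
\end{equation}
Lemma \ref{lm:hess}, followed by Cauchy's estimate, shows that
\begin{align}
 |k''(\zeta)-1|,\ |m'(\zeta)-\rho_0|,\ |Q(\zeta)-1|&\le4\delta|\zeta| &&\mbox{for }|\zeta|<1/(2\delta),\label{eq:d2}\\
 |k'''(\zeta)|,\ |m''(\zeta)|,\ |Q'(\zeta)|&\le8\delta &&\mbox{for }|\zeta|\le1/(4\delta).\label{eq:d3}
\end{align}
Integrating (\ref{eq:d2}), we have on the larger disc
\begin{equation}\label{eq:d0}
 |k'(\zeta)-\zeta|\le2\delta|\zeta|^2,\qquad |k(\zeta)-\zeta^2/2|\le\delta|\zeta|^3 .
\end{equation}
Part (c) now follows from $P(\pm W\ge t)\le\exp\{k(\pm t)-t^2\}$.

{\em Step 1: tilting.} Let $t\ge0$ and $\delta(1+t)\le\epsilon_1$. On the interval $[0,1/(16\delta)]$ we have $3/4\le k''\le5/4$. Hence there is $\tau$ in this interval with $k'(\tau)=t$ and $\tau\le4t/3$. Define
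\[
 A(t)=\phi(0)\exp\{k(\tau)-\tau t\}.
\]
By (\ref{eq:d0}), $\log\{A(t)/\phi(t)\}=k(\tau)-\tau^2/2+(t-\tau)^2/2=O(\delta t^3)$, as required.

Let $E_\tau$ denote expectation under $dP_\tau=e^{\tau W-k(\tau)}dP$. Under $P_\tau$, the variables $W'=W-t$ and $U'=U-m(\tau)$ are centered. Their variances $a^2=k''(\tau)$ and $Q(\tau)$ lie in $[3/4,5/4]$, and their covariance is $\rho=m'(\tau)$. Let $(W^\circ,U^\circ)$ be a centered, possibly degenerate, normal pair with the same covariance matrix.

{\em Step 2: weighted normal approximation.} For $\eta\in\{-1,0,1\}$ define
\[
 F_\eta(x)=E_\tau\{(1+\eta U')^2I(W'\le x)\},\qquad
 G_\eta(x)=E\{(1+\eta U^\circ)^2I(W^\circ\le x)\}.
\]
Both are nondecreasing with total mass $1+\eta^2Q(\tau)\in[1,9/4]$. The density of $G_\eta$ is at most $C(1+x^2)\phi(x/a)\le C$.

Let $|y|\le T:=1/(8\delta)$, so that $|\tau+iy|\le1/(4\delta)$. By (\ref{eq:d3}) and Taylor's formula,
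\[
 f(y):=E_\tau e^{iyW'}=\exp\{-a^2y^2/2+\vartheta(y)\},\qquad
 |\vartheta(y)|\le\tfrac43\delta|y|^3\le y^2/6 .
\]
Consequently
\begin{equation}\label{eq:cf}
 |f(y)|\le e^{-y^2/5},\qquad |f(y)-e^{-a^2y^2/2}|\le C\delta|y|^3e^{-y^2/5}.
\end{equation}
Put $\Delta(y)=m(\tau+iy)-m(\tau)$. By (\ref{eq:mgf}), the Fourier--Stieltjes transforms of $F_\eta$ and $G_\eta$ are
\[
 \big\{(1+\eta\Delta(y))^2+\eta^2Q(\tau+iy)\big\}f(y)
 \quad\mbox{and}\quad
 \big\{(1+i\eta\rho y)^2+\eta^2Q(\tau)\big\}e^{-a^2y^2/2}.
\]
By (\ref{eq:d3}), $\Delta(y)=i\rho y+O(\delta y^2)$ and $Q(\tau+iy)=Q(\tau)+O(\delta|y|)$. Together with (\ref{eq:cf}), this shows that the two transforms differ by at most $C\delta|y|(1+y^4)e^{-y^2/5}$.

Esseen's inequality (Petrov, 1995, Chapter 5) states that if $F$ and $G$ are distribution functions with characteristic functions $\hat F$ and $\hat G$, and $G$ has a bounded density, then
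\[
 \sup_x|F(x)-G(x)|\le C\int_{-T}^T\frac{|\hat F(y)-\hat G(y)|}{|y|}\,dy+\frac{C\sup G'}{T}.
\]
Applying it after division by the common mass, we get
\begin{equation}\label{eq:BE}
 \sup_x|F_\eta(x)-G_\eta(x)|\le C\delta,\qquad\eta=-1,0,1 .
\end{equation}
When $t=0$ we have $\tau=0$ and $\{F_1(x)+F_{-1}(x)\}/2=E\{(1+U^2)I(W\le x)\}$. Thus (\ref{eq:BE}) proves (b).

{\em Step 3: removing the tilt.} Let $g(x)=e^{-\tau x}I(x\ge0)$ and $J=Eg(W^\circ)$. We have $g=\int_0^1I(g>v)dv$, and each set $\{g>v\}$ is an interval. So (\ref{eq:BE}) gives $\int g\,d(F_\eta-G_\eta)=O(\delta)$. Using $4U'=(1+U')^2-(1-U')^2$,
\[
 E_\tau g(W')=J+O(\delta),\qquad
 E_\tau\{U'g(W')\}=E\{U^\circ g(W^\circ)\}+O(\delta).
\]
Integration by parts gives
\[
 E\{U^\circ g(W^\circ)\}=\frac{\rho}{a^2}E\{W^\circ g(W^\circ)\}=\rho\{\phi(0)/a-\tau J\}.
\]
It follows that
\begin{align*}
 e^{\tau t-k(\tau)}E\{UI(W\ge t)\}&=E_\tau\{(m(\tau)+U')g(W')\}\\
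 &=\phi(0)\rho/a+\{m(\tau)-\tau m'(\tau)\}J+O\big(\delta(1+|m(\tau)|)\big).
\end{align*}
By (\ref{eq:d2}) and (\ref{eq:d3}), we have $\rho/a=\rho_0+O(\delta\tau)$, $|m(\tau)|\le5\tau/4$ and $|m(\tau)-\tau m'(\tau)|\le4\delta\tau^2$. Also $\tau J\le\phi(0)/a$. Hence the last display equals $\phi(0)\rho_0+O(\delta(1+t))$, which is (a) for $t\ge0$.

The same proof works with $I(W>t)$ in place of $I(W\ge t)$. For $t<0$ we have $E\{UI(W\ge t)\}=E\{(-U)I(-W>-t)\}$, because $EU=0$. We then apply what has been proved to $-\bg$ and $-\uu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:marg}]
Keep the notation $W$, $\bt$, $k$, $T$ and $\nu$. Let $r_j=\Cov(X_j,W)=(\gamma_j+e_j)/\omega$ and $V=X_j-r_jW$, so that $\Var(V)\le1$. Then
\[
 \beta_j^{LS}-c_1(\gamma_j+e_j)=E(VY)+r_j\{E(WY)-\lambda\}.
\]
The last term is $O(\delta|r_j|)$, by (\ref{eq:abs}) and (\ref{eq:dual}) with $\Z_1=\X$. It remains to bound $E(VY)=E\{VF(W)\}$, where $F$ is the {\em c.d.f.} of $\nu$.

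Let $\xi$ have density proportional to $\{\sin(x/32)/x\}^4$. It is symmetric, and its characteristic function vanishes outside $[-1/8,1/8]$. Hence $F_\delta(w)=EF(w-\delta\xi)$ is a {\em c.d.f.} whose characteristic function $\chi$ vanishes outside $[-T,T]$, and
\[
 F_\delta(w)-F_\delta(0)=\frac1{2\pi}\int_{-T}^T\frac{1-e^{-iyw}}{iy}\chi(y)\,dy .
\]
For $|y|\le T$, use C($b$) with $\ell\le1$, (\ref{eq:d0}), and (\ref{eq:cf}) with $\tau=0$. They give
\[
 |E(Ve^{iyW})|=|\partial_jK(iy\bt)-r_jk'(iy)|\,|e^{k(iy)}|
 \le\delta(\|\bt\|_\infty+2|r_j|)y^2e^{-y^2/5}.
\]
Since $EV=0$, Fubini's theorem yields $|E\{VF_\delta(W)\}|\le C\delta(\|\bt\|_\infty+|r_j|)$.

Next, the density of $\nu$ equals $\mu((-\infty,x])$ almost everywhere, for a signed measure $\mu$ with $|\mu|(\RR)\le\omega\|h_T\|_V$. For $v\ge0$,
\[
 F(w+v)+F(w-v)-2F(w)=\int(v-|w-x|)_+\,d\mu(x).
\]
Put $v=\delta|\xi|$ and take expectations. The density of $\xi$ is at most $C(1+|x|)^{-4}$, so
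\[
 |F_\delta(w)-F(w)|\le C\delta\int(1+|w-x|/\delta)^{-2}\,d|\mu|(x).
\]
Summing Lemma \ref{lm:key}(b) over consecutive intervals of length $\delta$ gives $E\{|V|(1+|W-x|/\delta)^{-2}\}\le C\delta$ for every $x$. Therefore $E\{|V|\,|F_\delta(W)-F(W)|\}\le C\delta^2\omega\|h_T\|_V$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sure}]
Let $C'$ denote constants depending only on $B$. By Hoeffding's inequality and a union bound, with probability at least $1-1/p$ the sample means of $Y$, $X_j$, $X_j^2$ and $X_jY$ are all within $C'\sqrt{\log p/n}$ of their expectations. For large $C_B$, the sample variances of the predictors then exceed $1/2$. Theorem \ref{th:marg} gives, for all $j$,
\[
 |\tilde\beta_j/c_1-(\gamma_j+e_j)|\le C'\Big(\frac{|\gamma_j+e_j|}{\sqrt s}+\frac1s+\sqrt{\frac{\log p}n}\Big)
 \le\frac{|\gamma_j+e_j|+m_0}{10}.
\]
Every active predictor thus has $|\tilde\beta_j|/c_1\ge0.8m_0$. Every predictor with $|\gamma_j+e_j|\le m_0/2$ has $|\tilde\beta_j|/c_1\le0.65m_0$. Since $\gamma_j+e_j=(\Sg\bg)_j$, at most $4\|\Sg\bg\|_2^2/m_0^2$ predictors lie outside the latter group.
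\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Proposition \ref{pr:ex}]
We begin with a criterion: if $M\ne0$ and $\|\nabla K\|_\infty\le A_0$ on $\|\z\|_\infty<r$, then C($b$) holds with $b=2A_0/(\ell r^2)$.

To prove it, take $\z\ne{\bf 0}$ in this set. The function $\zeta\mapsto\partial_jK(\zeta r\z/\|\z\|_\infty)$ is bounded by $A_0$ on the unit disc and vanishes at $0$. Its derivative at $0$, namely $r(\Sg\z)_j/\|\z\|_\infty$, is therefore bounded by $A_0$. Subtracting the linear term leaves a function bounded by $2A_0$ with a double zero, hence bounded by $2A_0|\zeta|^2$. At $\zeta=\|\z\|_\infty/r$ this is the inequality in C($b$). The derivative bound also gives $\ell\le\sigma_{jj}\le A_0/r$, so $1/b\le r$, and the criterion follows.

(a) For a complex measure $\mu$, let $\|\mu\|$ be its total variation norm and write $\mu(f)=\int f\,d\mu$. For a complex function, let $\diam f=\sup_{x,x'}|f(x)-f(x')|$. The assumption on the kernels gives
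\begin{equation}\label{eq:dob}
 \diam(P_jf)\le(1-\kappa)\diam f,\qquad
 \|\mu P_j\|\le(1-\kappa)\|\mu\|\quad\mbox{if }\mu(1)=0 .
\end{equation}
For real $f$ and $\mu$ these are the inequalities of Dobrushin (1956). The complex case follows from $\diam f=\sup_\alpha\diam\mathrm{Re}(e^{i\alpha}f)$ and $\|\mu\|=\frac14\int_0^{2\pi}\|\mathrm{Re}(e^{i\alpha}\mu)\|d\alpha$.

Set $D=\kappa/4$, $\eta=\kappa^2/64$ and $r=\eta/(2B)$, and note that $3\eta\le\kappa D/5$. For $\|\z\|_\infty<r$ define
\[
 w_j(x)=E(e^{z_jX_j}|S_j=x),\qquad \dot w_j(x)=E(X_je^{z_jX_j}|S_j=x).
\]
By convexity, $|w_j-1|\le2B|z_j|\le\eta$. Since $x\le e^{x/2}$, we also have $|\dot w_j|\le3B$.

{\em Forward recursion.} Let $\pi_j$ be the law of $S_j$, so that $\pi_{j+1}=\pi_jP_j$. Put $\mu_1=\pi_1$ and $\mu_{j+1}=(w_j\mu_j)P_j/\mu_j(w_j)$. We claim that these measures are well defined, have mass one, and satisfy $\|\mu_j-\pi_j\|\le D$. If this holds for $j$, then $\|\mu_j\|\le5/4$ and $|\mu_j(w_j)-1|\le5\eta/4$. Hence
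\[
 \Big\|\frac{w_j\mu_j}{\mu_j(w_j)}-\mu_j\Big\|\le\frac54\cdot\frac{9\eta/4}{1-5\eta/4}\le3\eta .
\]
By (\ref{eq:dob}), $\|\mu_{j+1}-\pi_{j+1}\|\le(1-\kappa)(D+3\eta)\le D$, which proves the claim. In particular, $M(\z)=\prod_j\mu_j(w_j)\ne0$.

{\em Backward recursion.} Put $f_p=1$, and let $f_{j-1}$ be $P_{j-1}(w_jf_j)$ divided by its value at a fixed state. We claim that this is well defined and that $\diam f_j\le D$. If this holds for $j$, then $|f_j-1|\le D$, and so
\[
 |w_jf_j-1|\le D+2\eta\le\kappa/3,\qquad
 \diam(w_jf_j)\le(1+\eta)D+2\eta(1+D)\le D+3\eta .
\]
The divisor thus has modulus at least $1-\kappa/3$. By (\ref{eq:dob}),
\[
 \diam f_{j-1}\le\frac{(1-\kappa)(1+\kappa/5)}{1-\kappa/3}\,D\le D .
\]

By the Markov property, $M(\z)$ equals $\mu_j(w_jf_j)$ times a factor free of $z_j$. Neither $\mu_j$ nor $f_j$ depends on $z_j$. Therefore
\[
 |\partial_jK(\z)|=\Big|\frac{\mu_j(\dot w_jf_j)}{\mu_j(w_jf_j)}\Big|\le\frac{3B(5/4)^2}{1-5/12}\le9B .
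\]
The criterion, with $A_0=9B$ and $r=\kappa^2/(128B)$, proves (a).

(b) Fix $\|\z\|_\infty<r/2$. The function $y\mapsto E\{y^{G_j}\exp(\z^T{\bf G})\}$ is a polynomial of degree at most $N$. It has no root with $|y-1|\le r/4$, because $|\log y|<r/2$ there. Its logarithmic derivative at $y=1$ is the sum of $1/(1-y_0)$ over its roots $y_0$, and so has modulus at most $4N/r$. This derivative equals $\partial_jK(\z)+EG_j$, whence $|\partial_jK(\z)|\le5N/r$. Apply the criterion with radius $r/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $U_1=s^{-1/2}\sum_{j\le s}X_j$ and $U_2=s^{-1/2}\sum_{j>s}X_j$, so that $E(Y|\X)=\Phi(U_1+U_2-t)$. The variable $s+\sqrt sU_1$ has the gamma law with shape $s$. Integration by parts gives
\begin{equation}\label{eq:gam}
 E\{U_1\psi(U_1)\}=E\{(1+U_1/\sqrt s)\psi'(U_1)\}
\end{equation}
for bounded smooth $\psi$ with bounded derivative.

Let $g(x)=\phi(x;t,2)$ and $f=Eg(U_1)$. Let $\mu$ and $v$ be the mean and variance of $U_1$ under the law $g(U_1)dP/f$. Normal integration by parts gives $E(U_2Y)=f$. Since $E(Y|U_1)=\Phi((U_1-t)/\sqrt2)$, identity (\ref{eq:gam}) gives $E(U_1Y)=f(1+\mu/\sqrt s)$. By symmetry,
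\begin{equation}\label{eq:slopes}
 \beta_j^{LS}=\frac f{\sqrt s}\Big(1+\frac{\mu}{\sqrt s}\Big)\quad(j\le s),\qquad
 \beta_j^{LS}=\frac f{\sqrt s}\quad(j>s).
\end{equation}

We claim that $\mu\ge t/6$. Identity (\ref{eq:gam}) with $\psi=g$ reads
\[
 2\mu=(1+\mu/\sqrt s)(t-\mu)-v/\sqrt s .
\]
A density $e^{-V}$ on an interval with $V''\ge1/2$ has variance at most $2$ (Brascamp and Lieb, 1976). The gamma density is log-concave, so $v\le2$. We may assume $\mu<t$. As $1+\mu/\sqrt s>0$, the last display first gives $\mu\ge-1/\sqrt s$, so $1+\mu/\sqrt s\ge8/9$. It then gives
\[
 2\mu\ge\tfrac89(t-\mu)-\tfrac23\ge\tfrac89(t-\mu)-\tfrac t3 .
\]
Hence $\mu\ge5t/26\ge t/6$, as claimed.

Put $x=1+\mu/\sqrt s$. By (\ref{eq:slopes}), the distance from $\bg$ to the line spanned by $\bb^{LS}$ is $(x-1)/\sqrt{x^2+1}$. This expression increases for $x\ge1$, and at $x=1+t/(6\sqrt s)\le7/6$ it is at least $t/(10\sqrt s)$.

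Finally, let $t=2$. Chebyshev's inequality gives $f\ge\frac34\phi(-2;2,2)$, and therefore $\beta_1^{LS}-\beta_{2s}^{LS}=f\mu/s\ge1/(Cs)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ai, A., Lapanowski, A., Plan, Y. and Vershynin, R. (2014). One-bit compressed sensing with non-Gaussian measurements. {\em Linear Algebra Appl.} 441, 222--239.
\item Alimohammadi, Y., Anari, N., Shiragur, K. and Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. {\em Proc. STOC}.
\item Bennett, H., De, A., Servedio, R. A. and Vlatakis-Gkaragkounis, E.-V. (2020). Reconstructing weighted voting schemes from partial information about their power indices. arXiv:2007.09599.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\em J. Funct. Anal.} 22.
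\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In {\em A Festschrift for Erich L. Lehmann}.
\item Chang, S.-M. (2014). Variable screenings in binary response regressions with multivariate normal predictors. arXiv preprint.
\item Chen, Z., Liu, K. and Vigoda, E. (2021). Spectral independence via stability and applications to Holant-type problems. arXiv:2106.03366.
\item Cram\'er, H. (1938). Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. {\em Actualit\'es Sci. Indust.} 736.
\item Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains. {\em Theory Probab. Appl.} 1.
\item Dolgopyat, D. and Hafouta, Y. (2023). A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. {\em Probab. Theory Related Fields} 186.
\item Eaton, M. L. (1986). A characterization of spherical distributions. {\em J. Multivariate Anal.} 20.
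\item Erdogdu, M. A., Bayati, M. and Dicker, L. H. (2016). Scalable approximations for generalized linear problems. arXiv:1611.06686.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em J. R. Stat. Soc. B} 70, 849--911.
\item Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. {\em Ann. Statist.} 38, 3567--3604.
\item Goldstein, L. and Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. {\em Inf. Inference} 8; arXiv:1609.08512.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. {\em Ann. Statist.} 21.
\item Keller, N. and Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. {\em Discrete Analysis}; arXiv:1710.07429.
\item Lee, T. D. and Yang, C. N. (1952). Statistical theory of equations of state and phase transitions II. {\em Phys. Rev.} 87.
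\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\em Ann. Statist.} 17.
\item Matulef, K., O'Donnell, R., Rubinfeld, R. and Servedio, R. A. (2010). Testing halfspaces. {\em SIAM J. Comput.} 39.
\item Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.
\item Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. {\em Theory Probab. Appl.} 2.
\item Petrov, V. V. (1995). {\em Limit Theorems of Probability Theory}. Oxford University Press.
\item Saulis, L. and Statulevi\v cius, V. A. (1991). {\em Limit Theorems for Large Deviations}. Kluwer.
\item Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. {\em Bernoulli} 24; arXiv:1405.2183.
\end{list}}

\end{document}
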